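# Minimax rates for the diffusion coefficient from noisy data with an unknown Lipschitz drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary scalar diffusion is observed $N$ times, with step $\delta=N^{-\beta}$, through additive errors of unknown law with eight moments. The drift is unknown and Lipschitz, and $\sigma^2$ has smoothness $\alpha\ge1$ on a compact interval. We show that the minimax quadratic risk for $\sigma^2$ is governed by

$$(N\sqrt\delta)^{-\frac{2\alpha}{2\alpha+1}}+(\delta/N)^{\frac{4\alpha}{7\alpha+2}}+\delta^{\alpha/2}+\delta^{4}.$$

The exponent of $N$ is exact for all $\alpha\ge1$ and $0<\beta<1$. When the first two terms dominate, the rate is exact up to constants. The estimator adapts to $\alpha$. The second and fourth terms are caused by the drift, whose fast oscillations can imitate a change of the diffusion coefficient.

**Keywords**: diffusion coefficient; noisy data; minimax rate; adaptive estimation; homogenisation.
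**Subject Classification:** primary 62G08, secondary 62M05, 62C20

## 1 Introduction

Let $(X_t)$ be a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$

with both coefficients unknown. The data are

$$Y_{i\delta}=X_{i\delta}+\varepsilon_i,\qquad i=1,\dots,N,$$

where the $\varepsilon_i$ are centred measurement errors. The problem is to recover $a=\sigma^2$ on $A=[0,1]$ when $\delta\to0$ and $N\delta\to\infty$.

Comte *et al.* (2007) treat this problem without noise. With noise and a fixed time horizon, Gloter and Jacod (2001) study parametric models, and Hoffmann *et al.* (2012) estimate the volatility as a function of time. The closest work is Schmisser (2012), whose model we keep. For smoothness $\alpha$ and symmetric sub-Gaussian errors, her adaptive bound is

$$(N\sqrt\delta)^{-2\alpha/(2\alpha+1)}+\delta^{1/2},\tag{1}$$

provided that the optimal dimension is at most of order $N\delta/\ln^2N$. With eight moments only, $N\sqrt\delta$ becomes $N\delta^{2/3}$ and the remainder becomes $\delta^{1/3}$. We know of no better upper bound, and of no lower bound, for this model.

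We determine the minimax exponent for every $\alpha\geq 1$ and every step $\delta=N^{-\beta}$, $0<\beta<1$. Eight moments suffice, the dimension is not limited by $N\delta$, and the drift remains merely Lipschitz. The remainder $\delta^{1/2}$ in (1) is replaced, up to an arbitrarily small loss in the exponent, by $(\delta/N)^{4\alpha/(7\alpha+2)}+\delta^{\alpha/2}+\delta^4$.

The estimator uses a rough position, computed from earlier data, only as an instrument. The response and the regressors are products of means over disjoint groups, extrapolated to a zero time step. These devices have precedents. Repeated measurements are used for polynomial regression by Hausman *et al.* (1991), and lagged instruments for parametric noisy diffusions by Ruzayqat *et al.* (2026). Zhang (2006) combines several time scales. Maillet and Szymanski (2024) extrapolate pre-averages to estimate the invariant density, to an order set by the smoothness of the drift. The lower bounds exploit homogenisation, whose effect on diffusivity estimators was studied by Pavliotis and Stuart (2007).

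Section 2 describes the model. Section 3 defines the estimators and states the bound for a fixed dimension (Theorem 1), the adaptive bound (Theorem 2) and the lower bound (Theorem 3). Section 4 and the Appendix contain the proofs.

## 2 Model and assumptions

### 2.1 Assumptions

Fix $\Lambda\ge4$ and $\beta\in(0,1)$.

**Assumption 1.** *The functions $b$ and $\sigma$ are $\Lambda$-Lipschitz, $1/\Lambda\le\sigma\le\Lambda$, and $xb(x)\le-|x|/\Lambda$ for $|x|\ge\Lambda$. The variable $X_0$ has the invariant density $\varpi\propto a^{-1}\exp(2\int_0^\cdot b/a)$.*

**Assumption 2.** *The $\varepsilon_i$ are i.i.d., centred and independent of $X$, and $\mathbb E\varepsilon_1^8\le\Lambda^8$.*

**Assumption 3.** *The step is $\delta=N^{-\beta}$.*

Let $\|\cdot\|$ be the norm of $L^2([0,1])$. Write $\alpha=l+s\geq1$ with $l$ an integer and $0<s\le1$. The class $\mathscr P_\alpha$ consists of the models satisfying Assumptions 1 and 2 and

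$$\|a^{(j)}\|\le\Lambda\quad(1\le j\le l),\qquad \|a^{(l)}(\cdot+u)-a^{(l)}\|_{L^2([0,1-u])}\le\Lambda u^s\quad(0<u<1).$$

These conditions define a ball of $B^\alpha_{2,\infty}$ for non-integer $\alpha$, and a Sobolev ball for integer $\alpha$.

All statements are for $N$ large enough. The constants $c,C$ do not depend on $N$ or on the model. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. Let $P_t$, $L$ and $p_t(x,y)$ be the semigroup, generator and transition density of $X$. We use the following classical facts.

**Proposition 1.** *Let Assumption 1 hold and let $0<t\le1$.*

**(i)** *The density $\varpi$ is bounded, is bounded below on $A$, and has exponential tails. The strong mixing coefficients of $X$ decay exponentially.*

**(ii)** *If $X_0=y$, then $\sup_{u\le t}|X_u-y-\sigma(y)W_u|$ has $L^q$ norm at most $C_q(1+|y|)t$. Moreover $\|(P_tf)'\|_\infty\le C\|f'\|_\infty$.*

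**(iii)** *If $b$ is also bounded, then $|\partial_x^jp_t(x,y)|\le Ct^{-(1+j)/2}e^{-c(x-y)^2/t}$ for $j\le2$. Hence $\|L^jP_tf\|_\infty\le C_jt^{-j}\|f\|_\infty$ for all $j$.*

For (i), the formula for $\varpi$ gives $\int_x^\infty\varpi\le C\varpi(x)$ for $x\ge0$, and likewise for $x\le0$. Hardy's inequality then gives a uniform spectral gap. Point (ii) follows from the Burkholder and Gronwall inequalities. Point (iii) is the parametrix estimate (Friedman, 1964, Chapter 9), combined with $L^jP_t=(LP_{t/j})^j$.

### 2.2 Approximation spaces

Fix an integer $r\ge4$ and a number $\gamma\in(0,1/8)$. Set

$$\mathscr M_N=\{m:\ \ln^6N\le D_m:=2^m\le\delta^{-1/4+\gamma}\}.$$

Divide $A$ into $D=D_m$ equal cells $I$ with midpoints $x_I$. The space $S_m$ consists of the functions $t$ equal to $\sum_{s=0}^r\theta_{I,s}(x-x_I)^s$ on each cell. Put $|t|_m^2=D^{-1}\sum_{I,s}\theta_{I,s}^2$.

**Proposition 2.** *In $\mathscr P_\alpha$ with $\alpha\le r$, there is $t_m\in S_m$ such that $\|a-t_m\|\le\Lambda D_m^{-\alpha}$ and $|t_m|_m\le C$.*

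*Proof.* On each cell, take the polynomial of degree at most $l$ with $\int_I(a-t_m)^{(j)}=0$ for $j\le l$. Then $\|(a-t_m)^{(l)}\|^2\le D\int_0^{1/D}\Lambda^2u^{2s}du$. Poincaré's inequality gives $\|(a-t_m)^{(j)}\|\le\Lambda D^{j-\alpha}$ for $j\le l$. Finally, $|t_m^{(j)}(x_I)|^2\le CD\int_I|t_m^{(j)}|^2$. □

## 3 Estimation

### 3.1 Notations

Set $K=\lceil3/\gamma\rceil$ and $\ell=\delta\lceil\delta^{-1/2-\gamma}\rceil$. The group size depends on the dimension:

$$p=1\vee\left\lfloor\delta^{-1/2}\wedge\delta^{-1}(D\delta/N)^{1/7}\right\rfloor,\qquad\Delta=p\delta .$$

Let $t_k=2\ell+(k-1)Kr\Delta$, and let $n$ be the largest integer with $t_{n+1}\le N\delta$.

Take $\lceil\ln^2N\rceil$ consecutive groups of $\lceil\delta^{-1/2}\rceil$ observations, the last one ending at time $t_k-\ell$. The instrument $U_k$ is a median of their means. Let $x_k$ be the midpoint of the cell containing $U_k$, with $x_k=0$ if $U_k\notin A$.

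For $1\le j\le K$ and $1\le l\le r$, put

$$\bar Y_{k,j,l}=\frac1p\sum_{i=1}^pY_{t_k+j((l-1)\Delta+i\delta)},\qquad w_j=(-1)^{j-1}\binom Kj .$$

The response and the regressors ($0\le s\le r$) are

$$T_k=\sum_{j=1}^Kw_j\frac{(\bar Y_{k,j,4}-\bar Y_{k,j,1})(\bar Y_{k,j,3}-\bar Y_{k,j,2})}{j\Delta},\qquad M_{k,s}=\sum_{j=1}^Kw_j\prod_{l=1}^s(\bar Y_{k,j,l}-x_k).$$

Cut each cell into $2r+3$ equal intervals, and call the $r+1$ even-numbered ones *windows*. For a window $J$ and a sequence $(F_k)$, set $\langle F_k\rangle_J=\frac Dn\sum_{k=1}^n\mathbb 1_{U_k\in J}F_k$. Define

$$\Gamma_m(t)=\frac1D\sum_I\sum_{J\subset I}\Big\langle T_k-\sum_s\theta_{I,s}M_{k,s}\Big\rangle_J^2,\qquad V(m)=\frac{D_m}{N\sqrt\delta}+\Big(\frac{D_m\delta}N\Big)^{4/7}+\delta^4 .$$

Let $\tilde a_m$ minimise $\Gamma_m(t)+V(m)|t|_m^2$ over $S_m$. The estimator $\hat a_m$ is $\tilde a_m$ truncated to $[0,\Lambda^2]$.

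### 3.2 Estimation with fixed $m$

**Theorem 1.** *Under Assumptions 1–3, for every $m\in\mathscr M_N$,*

$$\mathbb E\|\hat a_m-a\|^2\le C\inf_{t\in S_m}\Big\{\|a-t\|^2+(1+|t|_m^2)V(m)\Big\}+CR,$$

*with $R=\delta^{3/2}$. If $a'$ is $2\Lambda$-Lipschitz on $A$, the bound holds with $R=0$.*

### 3.3 Convergence rate

The four terms of the abstract equal $N^{-E_1},\dots,N^{-E_4}$, where

$$E_1=\frac{\alpha(2-\beta)}{2\alpha+1},\qquad E_2=\frac{4\alpha(1+\beta)}{7\alpha+2},\qquad E_3=\frac{\alpha\beta}2,\qquad E_4=4\beta .$$

The table gives $E=\min_iE_i$.

| smoothness | small $\beta$ | intermediate $\beta$ | large $\beta$ |
|---|---|---|---|
| $1\le\alpha\le4$ | $E_3$ for $\beta\le\frac4{2\alpha+3}$ | none | $E_1$ for $\beta\ge\frac4{2\alpha+3}$ |
| $4<\alpha\le8$ | $E_3$ for $\beta\le\frac8{7\alpha-6}$ | $E_2$ | $E_1$ for $\beta\ge\frac{2\alpha}{5\alpha+2}$ |
| $\alpha>8$ | $E_4$ for $\beta\le\frac\alpha{6\alpha+2}$ | $E_2$ | $E_1$ for $\beta\ge\frac{2\alpha}{5\alpha+2}$ |

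*Remark 1.* The exponent in (1) is $E_1\wedge(\beta/2)$, which is always below $1/2$. The exponent $E$ is never smaller, and it is strictly larger when $\alpha>1$ and $\beta<4\alpha/(4\alpha+1)$. Its maximum over $\beta$ is $2\alpha/(2\alpha+3)$ for $\alpha\le4$ and $4\alpha/(5\alpha+2)$ for $\alpha\ge4$.

### 3.4 Adaptive estimation

The dimension is selected as in Goldenshluger and Lepski (2011). With $pen(m)=\kappa\sqrt{V(m)}$, let

$$\mathcal B(m)=\max_{m'\in\mathscr M_N,\ m'\ge m}\big(\|\hat a_m-\hat a_{m'}\|-2pen(m')\big)_+,\qquad\hat m=\arg\min_{m\in\mathscr M_N}\{\mathcal B(m)+pen(m)\}.$$

**Theorem 2.** *Under Assumption 3, there is $\kappa_0=\kappa_0(\Lambda,\beta,r,\gamma)$ such that, for $\kappa\ge\kappa_0$ and every $\alpha\in[1,r]$,*

$$\sup_{\mathscr P_\alpha}\mathbb E\|\hat a_{\hat m}-a\|^2\le C\Big((N\sqrt\delta)^{-\frac{2\alpha}{2\alpha+1}}+(\delta/N)^{\frac{4\alpha}{7\alpha+2}}+\delta^{\frac\alpha2-2\alpha\gamma}+\delta^4\Big).$$

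### 3.5 Lower bound

**Theorem 3.** *Let Assumption 3 hold and let $\alpha\ge1$. Let $\mathscr R_N=\inf_{\hat a}\sup\mathbb E\|\hat a-a\|^2$, where the supremum runs over the models of $\mathscr P_\alpha$ with standard Gaussian errors.*

**(i)** *For every $\gamma'>0$, $\mathscr R_N\ge N^{-E-\gamma'}$ for $N$ large enough.*

**(ii)** *If $E_1\wedge E_2<E_3\wedge E_4$, then $\mathscr R_N\ge cN^{-E}$.*

Since $r$ and $\gamma$ are arbitrary, the minimax risk over $\mathscr P_\alpha$ is always $N^{-E+o(1)}$. In case (ii) it is of exact order $N^{-E}$.

*Remark 2.* Outside case (ii), the factor $N^{o(1)}$ is not identified. In particular, for $\alpha=1$ our remainder exceeds that of (1) by the factor $\delta^{-2\gamma}$. The estimator requires the bound $\Lambda$. Our loss is the $L^2$ norm, whereas (1) concerns an empirical norm.

## 4 Proofs

### 4.1 Preliminary results

Let $\mathscr G_t$ be generated by $X$ and the errors up to time $t$. Write $V=V(m)$, $\upsilon=1/(p\Delta)\ge1$ and $\rho=\delta^{1/4-3\gamma/4}$. Both $\sqrt\ell/\rho$ and $\rho D$ tend to zero at least like a power of $N$. Since $n\asymp N/p$, the choice of $p$ gives

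$$\upsilon^2D/n+\Delta^4\le C\big(D\delta/(N\Delta^3)+\Delta^4\big)\le CV.\tag{2}$$

Put $e_k=T_k-a(X_{t_k})$ and $e_{k,s}=M_{k,s}-(X_{t_k}-x_k)^s$. The first lemma is proved in the Appendix.

**Lemma 1.** *On the event $\{X_{t_k-\ell}\in[\rho,1-\rho]\}$,*

$$|\mathbb E(e_k|\mathscr G_{t_k-\ell})|\le C(\Delta^2+\sqrt R),\qquad|\mathbb E(e_{k,s}|\mathscr G_{t_k-\ell})|\le C\Delta^2 .$$

**Lemma 2.** *Outside an event of negligible probability, $|U_k-X_t|\le\rho$ for all $k$ and all $t\in[t_k-\ell,t_k]$, and $c\le\langle1\rangle_J\le C$ for all windows $J$.*

*Proof.* By Proposition 1, $X$ oscillates by more than $\rho/2$ on $[t_k-2\ell,t_k]$ with negligible probability. Each of the $\lceil\ln^2N\rceil$ independent error means exceeds $\rho/2$ in modulus with probability $o(1)$. The probability that half of them do so is negligible. This proves the first claim.

Let $J\subset A$ be an interval with $|J|\ge\delta^{1/4}$. Let $J'$ be $J$ enlarged by $C\delta^{1/4}$, so that a path started in $J$ stays in $J'$ for time $\Delta$ with probability at least $1/2$. Itô's formula with $f''=\mathbb 1_{J'}$ gives $\mathbb E_x\int_0^2\mathbb 1_{J'}(X_t)dt\le C|J|$ for $x\in J$.

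Let $\nu$ count the visits of $(X_{t_k})$ to $J$ in a batch of $\lfloor1/(Kr\Delta)\rfloor$ indices. Then $\mathbb E_x(\Delta\nu)\le C|J|$ for $x\in J$, and the Markov property gives $\mathbb E(\Delta\nu)^q\le q!(C|J|)^q$.

A centred, stationary, exponentially mixing sequence satisfies $\|\sum_{i\le j}\xi_i\|_q\le C_q\sqrt j\,\|\xi_1\|_{q+1}$ (Yokoyama, 1980). Apply this to the batches. The proportion of the $X_{t_k}$ lying in $J$ equals $\int_J\varpi$, up to a relative error of $L^q$ norm $O((N\delta)^{-1/2})$. The second claim follows by taking for $J$ the windows shrunk and enlarged by $\rho$. □

**Lemma 3.** *There is an event $\Omega_N$, with $\mathbb P(\Omega_N^c)\le C/(N\sqrt\delta)$, on which the conclusions of Lemma 2 hold and*

$$\frac1D\sum_J\langle e_k\rangle_J^2\le C(V+R),\qquad\max_{J,s}\langle e_{k,s}\rangle_J^2\le CV,$$

*simultaneously for all $m\in\mathscr M_N$.*

*Proof.* Let $F_k$ be $e_k$ or $e_{k,s}$, and write

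$$F_k=F_k^{(1)}+F_k^{(2)}+\mathbb E(F_k|\mathscr G_{t_k-\ell}),\qquad F_k^{(1)}=F_k-\mathbb E(F_k|\mathscr G_{t_k}).$$

Lemmas 1 and 2 control the last term.

By Proposition 1(ii), $\|F_k^{(2)}\|_q\le C_q\sqrt\Delta$. The variables $\mathbb 1_{U_k\in J}F_k^{(2)}$ split into $O(\ell/\Delta)$ martingale difference sequences. Burkholder's inequality gives $\|\langle F_k^{(2)}\rangle_J\|_q\le C_qD\sqrt{\ell/n}$. Since $D\ell\le2\delta^{1/4}$, these averages are all at most $\sqrt{D/n}$ in modulus, outside an event of negligible probability.

Let $\xi_k$ be $\mathbb 1_{X_{t_k}\in A}F_k^{(1)}$ divided by $\upsilon$ for the response, and by $\upsilon\delta^{1/4}$ for a regressor. The factors of each product contain independent errors, and $p^{-1/2}\le\upsilon\delta^{1/4}$. Hence $\mathbb E(\xi_k^8|\mathscr G_{t_k})\le C$. With $B=\sqrt{n/D}$,

$$\mathbb P(\max_k|\xi_k|>B)\le CD^4/n^3\le C(N\delta)^{-2}(N\sqrt\delta)^{-1}.$$

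This can be summed over the $O(\ln N)$ values of $m$. Truncate $\xi_k$ at $B$ and recentre it conditionally, obtaining $\tilde\xi_k$. Recentring changes each average by at most $C/B$.

Let $Z_{k,J}=\mathbb 1_{U_k\in J}$, set to zero once $J$ has been visited $CB^2$ times. This changes nothing on the event of Lemma 2. Put $S_{k,J}=\sum_{i\le k}Z_{i,J}\tilde\xi_i$.

A martingale with increments bounded by $b_*$ and predictable variation at most $v_*$ reaches the level $x$ with probability at most $\exp(-x^2/(2v_*+2b_*x))$ (Freedman, 1975). Thus $\max_{k,J}|S_{k,J}|\le B\ln^2N$ outside an event of negligible probability. Thanks to the factor $\delta^{1/4}$ and to (2), this settles the regressors.

For the response, write

$$\sum_JS_{n,J}^2=\sum_{k,J}Z_{k,J}\tilde\xi_k^2+2\sum_{k,J}Z_{k,J}S_{k-1,J}\tilde\xi_k .$$

At most one window is active for each $k$. The first sum has compensator at most $Cn$. Stop the second sum when some $|S_{k,J}|$ exceeds $B\ln^2N$. Both martingale parts then have $b_*\le CB^2\ln^2N$ and $v_*\le CnB^2\ln^4N$. They exceed $n$ with probability at most $\exp(-cD/\ln^4N)$, which is negligible. So $\sum_JS_{n,J}^2\le Cn$, and (2) concludes. □

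### 4.2 Proof of Theorem 1

Set $\|f\|_\circ^2=D^{-1}\sum_J\langle f(X_{t_k})\rangle_J^2$ and $\|f\|_n^2=n^{-1}\sum_k(f^2\mathbb 1_A)(X_{t_k})$. We work on $\Omega_N$, where $U_k\in J\subset I$ implies $X_{t_k}\in I$.

The Cauchy–Schwarz inequality gives $\|f\|_\circ\le C\|f\|_n$. For $t\in S_m$, we have $\langle t(X_{t_k})\rangle_J=\langle1\rangle_J\,t(y_J)$ for some $y_J$ within $\rho$ of $J$. The $r+1$ points $y_J$ of a cell are $c/D$-separated, so Lagrange interpolation gives $\|t\|\le C\|t\|_\circ$.

By Lemma 3, every $t\in S_m$ satisfies

$$\big|\Gamma_m(t)^{1/2}-\|a-t\|_\circ\big|\le C\big(\sqrt{V+R}+\sqrt V|t|_m\big).$$

Apply this first to $\tilde a_m$, then to $t$:

$$\|a-\tilde a_m\|_\circ^2\le C\big(\Gamma_m(\tilde a_m)+V|\tilde a_m|_m^2+V+R\big)\le C\big(\|a-t\|_n^2+V|t|_m^2+V+R\big).$$

Since $\|\tilde a_m-t\|\le C\|\tilde a_m-t\|_\circ$ and truncation reduces the error,

$$\|\hat a_m-a\|^2\le C\big(\|a-t\|^2+\|a-t\|_n^2+(1+|t|_m^2)V+R\big)\quad\text{on }\Omega_N.\tag{3}$$

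Finally, $\mathbb E\|a-t\|_n^2\le C\|a-t\|^2$, and $\Omega_N^c$ contributes at most $C/(N\sqrt\delta)\le CV$. □

### 4.3 Proof of Theorem 2

If $\alpha\ge3$, then $|a''|\le2\Lambda$ on $A$ and $R=0$. If $\alpha<3$, then $R=\delta^{3/2}\le D_m^{-2\alpha}$. By (3) and Proposition 2, for $\kappa$ large enough,

$$\|\hat a_m-a\|\le B_m+pen(m)\quad\text{on }\Omega_N,\qquad\text{where }\mathbb EB_m^2\le CD_m^{-2\alpha}.$$

Put $\bar B_m=\max_{m'\ge m}B_{m'}$. Summing a geometric series gives $\mathbb E\bar B_m^2\le CD_m^{-2\alpha}$. The penalty increases with $m$, so $\mathcal B(m)\le2\bar B_m$ on $\Omega_N$. By definition of $\hat m$,

$$\|\hat a_{\hat m}-\hat a_m\|\le\mathcal B(m\wedge\hat m)+2pen(m\vee\hat m)\le3\big(\mathcal B(m)+pen(m)\big).$$

Hence $\mathbb E\|\hat a_{\hat m}-a\|^2\le C(D_m^{-2\alpha}+V(m))$ for all $m\in\mathscr M_N$. It remains to take

$$D_m\asymp\min\big\{(N\sqrt\delta)^{1/(2\alpha+1)},\ (N/\delta)^{2/(7\alpha+2)},\ \delta^{-1/4+\gamma}\big\}.\qquad\square$$

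### 4.4 Proof of Theorem 3

We prove four bounds, which together give the theorem:

- $\mathscr R_N\ge cN^{-E_1}$;
- $\mathscr R_N\ge cN^{-E_2}$ when $E_2<\min(E_1,E_3,E_4)$;
- $\mathscr R_N\ge N^{-E_3-\gamma'}$;
- $\mathscr R_N\ge N^{-E_4-\gamma'}$.

Notation is local to each part, and $c_0$ is a small constant. Write $TV$ for the total variation distance and $H^2=1-\int\sqrt{dP\,dQ}$. Let $b_0$ be zero on $[-2,2]$, equal to $-\mathrm{sign}(x)$ for $|x|\ge3$, and linear in between.

In the first two parts, $A$ is cut into cells $I_i$ of length $h$. The function $\psi_i$ is a fixed smooth bump of height one, rescaled to the middle third of $I_i$. Each cell has two states, and a change of state modifies $a$ only on that cell, by a function of squared norm at least $ch^{2\alpha+1}$. If each change of state moves the law of the data by at most $1/2$ in $TV$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathscr R_N\ge ch^{2\alpha}$.

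In the last two parts we use two models whose data laws are at distance $o(1)$. This gives $\mathscr R_N\ge c\|a_1-a_2\|^2$.

#### 4.4.1 The exponent $E_1$

Take $h\asymp(N\sqrt\delta)^{-1/(2\alpha+1)}$, $b=b_0$ and $\sigma=1+c_0h^\alpha\sum_i\omega_i\psi_i$ with $\omega_i\in\{0,1\}$. Let $\sigma$ and $\tilde\sigma$ be neighbours. Their invariant laws are at distance $o(1)$, so we may start both models from the first one.

We use a feedback coupling, in the spirit of Hairer (2002). Let $X$ follow the first model, and let

$$dX'=b_0(X')dt+\tilde\sigma(X')dW+\delta^{-1/2}(X-X')dt,\qquad X_0'=X_0 .$$

By Itô's formula, $u(t)=\mathbb E(X_t-X_t')^2$ satisfies $u'\le-\delta^{-1/2}u+Cc_0^2h^{2\alpha+1}$. So $u\le Cc_0^2\sqrt\delta\,h^{2\alpha+1}$.

By Girsanov's theorem, the Kullback divergence of the law of $X'$ from that of the second diffusion is at most $C\delta^{-1}\int_0^{N\delta}u$. By convexity, the mean divergence of the law of $Y$ given $X'$ from $\mathcal N((X'_{i\delta})_i,\mathrm{Id})$ is at most $\sum_iu(i\delta)/2$. By the chain rule, the divergence between the two data laws is at most $Cc_0^2N\sqrt\delta\,h^{2\alpha+1}\le Cc_0^2$. Pinsker's inequality concludes.

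#### 4.4.2 The exponent $E_2$

Take $h\asymp(\delta/N)^{2/(7\alpha+2)}$ and $k=h^{-\alpha/4}$. The condition $E_2<\min(E_1,E_3,E_4)$ means that

$$\delta^{1/4}\ll h,\qquad\delta^{-1/4}\ll k\ll\delta^{-1/2},\tag{4}$$

where each ratio is a power of $N$. The state of cell $i$ is an angle $\vartheta_i\in\{0,\pi/2\}$. Set

$$g=\frac{c_0}k\sum_i\psi_i(x)\big(\cos\vartheta_i\cos kx+9\sin\vartheta_i\cos3kx\big),\qquad\sigma=1+\frac{c_0^2}{k^4}\sum_i(1+8\sin^2\vartheta_i)\psi_i^2,$$

and $b=b_0+\sigma g+\sigma\sigma'/2$. Since $kh\to\infty$ and $k^{-4}=h^\alpha$, these models belong to $\mathscr P_\alpha$ and are separated as required. The perturbation of $\sigma$ cancels the leading effect of $g$ on the data. The factor $9$ makes the next effect independent of the angle.

Let $p=2\lceil\delta^{-1/2}\rceil$ and $\Delta=p\delta$. The next lemma is proved in the Appendix.

**Lemma 4.** *Start from $X_0=x$, and let the angle of cell $i$ at time $t$ be either $\vartheta^{(1)}(t/\Delta)$ or $\vartheta^{(2)}(t/\Delta)$, for two fixed smooth functions. If these functions agree outside $[1/8,7/8]$, the two laws of $(X_\Delta,Y_\delta,\dots,Y_\Delta)$ satisfy*

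$$H^2\le Cc_0^4k^{-14}\Delta^{-3}\mathbb 1_{x\in I_i}+O(N^{-2}),$$

*with $C$ independent of $c_0$. If they merely agree at $1/2$, the two laws of $(X_{\Delta/2},Y_\delta,\dots,Y_{\Delta/2})$ satisfy $H^2=o(1)$, uniformly in $x$.*

We also need a crude form of the Hellinger process inequality (Jacod and Shiryaev, 2003, Chapter V). If $H_j^2$ is the squared distance between the conditional laws of the $j$th term of a sequence under $P$ and $Q$, then

$$TV(P,Q)\le4\Big(\mathbb E_P\sum_jH_j^2\Big)^{1/3}.\tag{5}$$

To see this, denote the expectation by $u$. Let $Q'$ follow $Q$ until $\sum H_j^2$ would exceed $u^{2/3}$, and $P$ afterwards. Then $H^2(P,Q')\le u^{2/3}$, so $TV(P,Q')\le\sqrt2u^{1/3}$. The switch has $P$-probability at most $u^{1/3}$, so $TV(Q',Q)\le(1+\sqrt2)u^{1/3}$.

Now fix $i$ and introduce an intermediate model. Its angle in cell $i$ is a smooth $\Delta$-periodic function of time, equal to $0$ within $\Delta/8$ of $\Delta\mathbb Z$ and to $\pi/2$ within $\Delta/8$ of $\Delta(\mathbb Z+1/2)$. It starts from the invariant law of the model $\vartheta_i=0$.

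Compare it with the model $\vartheta_i=0$ after revealing $X$ at the times $\Delta\mathbb Z$. Compare it with the model $\vartheta_i=\pi/2$ after revealing $X$ at the times $\Delta(\mathbb Z+1/2)$. In both cases use (5), with $P$ the stationary model. The initial laws and the initial half block contribute $o(1)$. By Lemma 4,

$$\mathbb E_P\sum_jH_j^2\le Cc_0^4\,\frac Np\,h\,k^{-14}\Delta^{-3}+o(1)\le Cc_0^4+o(1),$$

because $p\Delta^3\asymp\delta$ and $hk^{-14}\asymp\delta/N$. Assouad's lemma applies for small $c_0$.

#### 4.4.3 The exponent $E_3$

Fix a small $\gamma>0$. Put $k=\delta^{-1/4-\gamma}$, $p=\lceil\delta^{-1/2}\rceil$, $K=\lceil\delta^{-\gamma}\rceil$ and $m=Kp$. Consider

$$a_s(x)=1+c_0k^{-\alpha}\cos k(x+s),\qquad b_s=-a_s\tanh .$$

These models belong to $\mathscr P_\alpha$, and $\|a_0-a_{\pi/k}\|^2\asymp\delta^{\alpha/2+2\alpha\gamma}$. Cut the data into batches of $m$ observations.

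*Step 1: the law of two consecutive batches depends negligibly on $s$.* The process $\xi=X+s$ has squared diffusion coefficient $a_0$, drift $-a_0\tanh(\cdot-s)$ and initial density proportional to $a_0^{-1}\cosh^{-2}(\cdot-s)$. Moreover $Y=\xi-s+\varepsilon$.

By Girsanov's formula, the $j$th derivative in $s$ of the log-likelihood of $(\xi,Y)$ on $[0,2m\delta]$ has all its $L^q$ norms of order at most $m^{j/2}$. So the probability of an event concerning two batches has $j$th derivative at most $C_jm^{j/2}$ in modulus. This probability is $2\pi/k$-periodic in $s$, so each of its derivatives vanishes somewhere in a period. Its oscillation is therefore at most $C_j(\sqrt m/k)^j=O(\delta^{j\gamma/2})$, for every $j$.

*Step 2: two posterior paths meet.* Let $\mathbf Y$ be the first batch. Given $(X,\mathbf Y)$, draw $X'$ from the conditional law of $(X_t)_{t\le m\delta}$ given $\mathbf Y$. We claim that $X$ and $X'$ meet, except with negligible probability. Write $X_i$ for $X_{i\delta}$.

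Both $\mathbf Y-X$ and $\mathbf Y-X'$ are standard Gaussian vectors. So $|\sum_i(X_i-X_i')|\le K^{1/4}\sqrt m$, except with negligible probability. If the paths do not meet, this inequality implies the event

$$\mathcal C=\Big\{\frac1m\sum_{i\le m}|X_i-X_i'|\le u\Big\},\qquad u=K^{-1/4}p^{-1/2}.$$

Suppose first that $X'$ is independent of $X$, and let $q=\lceil pK^{-1/3}\rceil$. On $\mathcal C$, some residue class modulo $q$ has $|X_i-X_i'|\le2u$ at half of its points. Each class has at least $K^{4/3}/3$ points. By Proposition 1, each such inequality has probability at most $Cu/\sqrt{q\delta}=o(1)$ given the previous points of the class. A union bound over classes and subsets gives $\mathbb P(\mathcal C)\le e^{-K^{4/3}}$.

Return to the true law. On each group of $p$ indices, let $\hat x_i$ be the first value of $X$ in the group, rounded to $p^{-1/2}\mathbb Z$. The sum $\sum_i(X_i-\hat x_i)^2$ has all its $L^j$ norms of order at most $K$. Except with negligible probability, it is at most $K^{5/4}$, and $\hat x$ belongs to a fixed set of at most $N^{2K}$ vectors.

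For each fixed vector $\hat x$ of this set, replace $\mathbf Y$ by $\hat x+\varepsilon$ and keep the kernel that generates $X'$ from $\mathbf Y$. Then $X'$ is independent of $X$. The likelihood ratio has second moment $\exp\sum_i(X_i-\hat x_i)^2$ given $X$. By the Cauchy–Schwarz inequality, the true probability of $\mathcal C$ is at most $N^{2K}e^{(K^{5/4}-K^{4/3})/2}$ plus a negligible term. This proves the claim.

*Step 3: conclusion.* Exchange the two paths after their first meeting, as in Karlin and McGregor (1959). This preserves the law of two independent diffusions, and it preserves the product of their likelihoods. It therefore preserves the law of $(X,X',\mathbf Y)$.

Hence the laws of $(X_0,\mathbf Y,X_{m\delta})$ and $(X_0,\mathbf Y,X'_{m\delta})$ are at negligible distance. In the second triple, the two endpoints are independent given $\mathbf Y$. By the Markov property of $X$, the data before and after a batch are independent given that batch, up to a negligible error in $TV$.

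By induction, the sequence of batches is at negligible distance from the stationary Markov chain with the same two-step marginal. By Step 1, the chains for $s=0$ and $s=\pi/k$ are at negligible distance from each other. So the two data laws are at distance $o(1)$.

#### 4.4.4 The exponent $E_4$

Fix $\gamma>0$ and a large integer $J$. Put $k=\lceil\delta^{-1/2-\gamma}\rceil$ and $\eta=c_0k^{-2}$. Cut $A^+=[-1/k,1+1/k]$ into cells of length $1/k$.

We define generators $L=\frac12\frac d{dm}\frac d{dS}$. Outside $A^+$, take $S'=1/m'=\exp(-2\int_0^\cdot b_0)$. On a cell with rescaled coordinate $y\in[0,1]$, take

$$S'=1+\eta v(y),\qquad m'=\frac{1-\eta^2s\chi(y)}{1+\eta v(y)},\qquad v\in C_c^\infty(0,1).$$

Here $\chi=1$ on the cells of $A$, and $\chi$ passes smoothly between $0$ and $1$ on the two outer cells. Then $a=1/(1-\eta^2s\chi)$, and $b=-aS''/(2S')$ has Lipschitz constant $O(c_0)$ on $A^+$.

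Model 1 has $s=0$, and model 2 has a small fixed $s>0$. Both belong to $\mathscr P_\alpha$ for small $c_0$, and $\|a_1-a_2\|^2\asymp\delta^{4+8\gamma}$.

*Step 1: choice of the profiles $v$.* We arrange that, over every cell, the two paths $(x,S,m)$ have the same iterated integrals up to order $J$. An invertible linear change of coordinates, common to both models, turns their velocity into

$$\mathbf e_0+v\,\mathbf e_1+\frac{v^2-s\chi}{1+\eta v}\,\mathbf e_2 .$$

The iterated integrals are encoded by the endpoint of the lift of this path to the free nilpotent Lie group of step $J$. Let $\mathfrak n$ be the ideal generated by $\mathbf e_1$ and $\mathbf e_2$. Once the length of the interval is fixed, the endpoint lies in a fixed coset of $\exp\mathfrak n$.

We use a rank argument from control theory (compare Sussmann and Jurdjevic, 1972). Take $s=\eta=0$ and allow intervals of any length. Let $g_v$ be the endpoint, and let $\mathfrak e(v)\subset\mathfrak n$ be the left-translated range of its differential in $v$. This range is spanned by conjugates of the vectors $\mathbf e_1+2v(y)\mathbf e_2$. Under concatenation,

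$$\mathfrak e(v*u)=\mathrm{Ad}(g_u^{-1})\mathfrak e(v)+\mathfrak e(u).$$

Choose $v_0$ with $\mathfrak e(v_0)$ of maximal dimension. Applying the formula to $v_0*u*v_0$, with $u$ empty or not, shows that $\mathrm{Ad}(g_u^{-1})\mathfrak e(v_0)=\mathfrak e(v_0)$ for all $u$. Approximating constant controls, we see that $\mathfrak e(v_0)$ is stable under $\mathrm{ad}(\mathbf e_0+w\mathbf e_1+w^2\mathbf e_2)$ for all real $w$. So it is an ideal. By maximality it contains every $\mathfrak e(u)$, hence $\mathbf e_1$ and $\mathbf e_2$. Thus $\mathfrak e(v_0)=\mathfrak n$.

Dilate $v_0$ to $[0,1]$ and use it in model 1. For each of the three functions $\chi$ and for small $(s,\eta)$, the implicit function theorem provides a profile for model 2 with the same endpoint. This profile lies near $v_0$ in a fixed finite-dimensional subspace of $C_c^\infty(0,1)$.

*Step 2: matched functions.* Put $\omega=\delta^{-1/2-\gamma/2}$ and $\varrho=(\omega/k)^J\le\delta^{\gamma J/2}$. Call a quantity *small* if it is $O(\delta^{-C}\varrho)$, with the exponent $C$ independent of $J$.

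For a word $w$ in the letters $x,S,m$, let $\Gamma_w^\iota$ be the corresponding iterated integral in model $\iota$, started at the left end of the cell. It is $O(k^{-|w|})$. Call $(f_1,f_2)$ *matched with size $B$* if $\|f_1\|_\infty\le B$, if $f_1=f_2$ outside $A^+$, and if on each cell

$$f_\iota=\sum_{|w|\le J}c_w\Gamma_w^\iota+O(B\varrho),\qquad|c_w|\le B\omega^{|w|},$$

with the same coefficients for $\iota=1,2$. Matched pairs have three properties.

**(a)** Multiplication by a smooth function with bounded derivatives preserves matching. This follows from Taylor's formula and the shuffle product formula.

**(b)** By Step 1, $\int f_1dm_1-\int f_2dm_2=O(B\varrho)$. The measures $m_1$ and $m_2$ have the same total mass.

**(c)** Let $|\lambda|\le\omega^2$. On a cell, solve $(\lambda-L_\iota)u_\iota=f_\iota$ with common values of $(u,u')$, of size $O(B)$, at the left end. Then $u_1,u_2$ are matched on the cell with size $CB$, and their values and derivatives at the right end differ by $O(B\omega\varrho)$. This follows from Step 1 and Picard iteration for $(u,\omega^{-1}du/dS)$, whose equation has coefficients $O(\omega)$.

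*Step 3: transfer between the semigroups.* By Proposition 1(iii) and the theory of analytic semigroups (Lunardi, 1995, Chapter 2), there is a contour $\mathscr C=\{\delta^{-1}(1-c|t|+it):t\in\mathbb R\}$ on which $(\lambda-L_\iota)^{-1}$ has norm at most $C/|\lambda|$ on $L^\infty$. Moreover

$$P_\delta^\iota=\frac1{2\pi i}\int_{\mathscr C}e^{\lambda\delta}(\lambda-L_\iota)^{-1}d\lambda .$$

For bounded $f$, put $u^\lambda=(\lambda-L_1)^{-1}f$. Both $u^\lambda$ and $L_1u^\lambda$ are $O(\|f\|_\infty)$, hence so is $(u^\lambda)'$. On each cell, let $h_\iota^\lambda$ solve $L_\iota h=\lambda h$ with the value and derivative of $u^\lambda$ at the left end. Define

$$\mathcal Af=\frac1{2\pi i}\int_{\mathscr C}e^{\lambda\delta}h_2^\lambda\,d\lambda\ \text{ on }A^+,\qquad\mathcal Af=P^1_\delta f\ \text{ elsewhere}.$$

On a cell, the solution of $(\lambda-L_\iota)u=f$ with zero initial values is entire in $\lambda$ and is $O(e^{C\sqrt{|\lambda|}/k})$. Its contour integral therefore vanishes. So $P_\delta^1f$ is given by the same integral with $h_1^\lambda$ in place of $h_2^\lambda$. The part $|\lambda|>\omega^2$ of these integrals is negligible, since $\omega^2\delta=\delta^{-\gamma}$. By (c),

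$$(P^1_\delta f,\mathcal Af)\text{ is matched with size }C\|f\|_\infty/\delta.\tag{6}$$

Now let $(f_1,f_2)$ be matched with size $C/\delta$, and build $u^\lambda$ from $f_1$. On each cell, replace $u^\lambda$ by the solution of $(\lambda-L_2)u=f_2$ with the same initial values. The contour integral of the resulting function $\tilde u^\lambda$ is $\mathcal Af_1$.

For $|\lambda|\le\omega^2$, (c) shows that the jumps of $\tilde u^\lambda$ and of its derivative are small. They are removed by adding, on each cell, a cubic polynomial of small $C^2$ norm. The resolvent bound then shows that $\tilde u^\lambda-(\lambda-L_2)^{-1}f_2$ is uniformly small. Hence

$$\|\mathcal Af_1-P_\delta^2f_2\|_\infty\text{ is small}.\tag{7}$$

*Step 4: conclusion.* Let $F(y_1,\dots,y_N)$ take values in $[0,1]$, and let $\varphi$ be the standard Gaussian density. Set $f_{N+1}=\tilde f_{N+1}=F$ and

$$f_i(x)=\int\varphi(y_i-x)P^1_\delta f_{i+1}(x)\,dy_i,\qquad\tilde f_i(x)=\int\varphi(y_i-x)\mathcal Af_{i+1}(x)\,dy_i .$$

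These functions also depend on $y_1,\dots,y_{i-1}$, and $0\le f_i\le1$. By (6) and (a), $(f_i,\tilde f_i)$ is matched with size $C/\delta$.

By (7), the expectation of $\tilde f_i(X_{i\delta};Y_\delta,\dots,Y_{(i-1)\delta})$ in model 2 changes by a small amount from $i$ to $i+1$. For $i=N+1$ it equals $\mathbb E_2F$. For $i=1$ it equals $\mathbb E_1F$ up to a small error, by (b). The two data laws are thus at distance $O(N\delta^{-C}\varrho)$, which tends to zero for $J$ large. □

## A Proofs of Lemmas 1 and 4

### A.1 Proof of Lemma 1

Start the process at $x\in[\rho,1-\rho]$. It leaves $A$ before time $2\ell$ with negligible probability, and the statistics have polynomially bounded second moments. We may therefore modify the coefficients outside $A$. We assume that $b$ has compact support and, in the case $R=0$, that $a'$ is Lipschitz on $\mathbb R$. The errors drop out of the expectations, because the factors of each product use disjoint observations.

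*Reduction.* Call $F$ *regular with limit $F_0(0)$* if $F(u)=F_0(u)+O(u^2)$ on $(0,K\Delta]$, with $|F_0^{(K)}|\le C\ell^{-K-1}$. For such a function, the finite difference formula gives

$$\sum_jw_jF(j\Delta)-F_0(0)=O\big(\Delta^2+\ell^{-1}(\Delta/\ell)^K\big)=O(\Delta^2).$$

By Proposition 1(iii), averages of the functions $u^iL^jP_{\ell+\tau u}f(x)$ may be included in $F_0$ when $f$ is bounded, $j\le1$ and $0\le\tau\le r$.

Put $\phi(y)=y-x$. We show that, for $0\le\tau_1\le\tau_2\le\dots\le r$,

$$F_1(u)=\mathbb E_x\prod_{l\le s}\phi(X_{\ell+\tau_lu})\qquad\text{and}\qquad F_2(u)=u^{-1}\mathbb E_x(X_{\ell+\tau_2u}-X_{\ell+\tau_1u})^2$$

are regular, with limits $\mathbb E_x\phi(X_\ell)^s$ and $(\tau_2-\tau_1)P_\ell a(x)$. If $a$ is only Lipschitz, the error allowed in $F_2$ is $O(u^2\ell^{-1/2})=O(\delta^{3/4})$ instead.

This suffices. For $M_{k,s}$, expand the product around $x$. For $T_k$, use

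$$2(x_4-x_1)(x_3-x_2)=(x_4-x_2)^2+(x_3-x_1)^2-(x_4-x_3)^2-(x_2-x_1)^2,$$

and note that $\tau_3-\tau_2$ has average $1$ over the indices of the groups.

Set $q=\exp(2\int_x^\cdot b/a)$, $\mu=q/a$ and $\langle f,g\rangle=\int fg\mu$. Then $q'=2b\mu$ and $Lf=(qf')'/(2\mu)$. By reversibility, $G_t(y):=p_t(x,y)/\mu(y)=p_t(y,x)/\mu(x)$. Proposition 1(iii) gives

$$\int|\phi|^i|G_t^{(j)}|\le Ct^{(i-j)/2},\qquad j=0,1.\tag{8}$$

*The function $F_1$.* Expand the product in the increments $X_{\ell+\tau_lu}-X_\ell$, and condition on $X_\ell=y$. By Proposition 1(ii), a product of three or more increments has mean $O(u^2)$. A product of two has mean $\int_0^{\tau u}P_va(y)dv+O(u^2)$, where $\tau$ is the smaller of the two $\tau_l$. A single increment has mean $\int_0^{\tau u}P_vb(y)dv$.

It remains to consider $\int_0^{\tau u}\langle G_\ell\phi^i,P_vf\rangle dv$ for $f\in\{a,b\}$. If $i=0$, this term belongs to $F_0$. If $i\ge1$, then by (8),

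$$\partial_v\langle G_\ell\phi^i,P_vf\rangle=-\tfrac12\int q\,(G_\ell\phi^i)'(P_vf)'=O(1),$$

so the term is linear in $u$ up to $O(u^2)$.

*The function $F_2$.* Let $t=t_0+w$ with $t_0=\ell+\tau_1u$, and let $\tilde b=b-b(x)$. Itô's formula gives

$$\partial_w\mathbb E_x(X_t-X_{t_0})^2=P_ta(x)+2b(x)\int_0^wP_{t_0+v}b(x)dv+2B,\qquad B=\mathbb E_x\big[(X_t-X_{t_0})\tilde b(X_t)\big].$$

For $0\le v\le w$, write $G=G_{t-v}$ and $f=P_v\tilde b$. Then $|f'|\le C$ and $|f|\le C(|\phi|+\sqrt v)$. Differentiating $\langle G,\phi f\rangle$ in $v$ yields

$$B=\int_0^w\Phi(v)dv,\qquad\Phi(v)=\tfrac12\int q(Gf'-G'f),\qquad\Phi(0)=P_t(ab'+b\tilde b)(x).$$

Differentiate once more and integrate by parts:

$$\Phi'(v)=-\int q(f'LG+G'Lf)-\langle b,GLf+fLG\rangle .$$

We have $q(f'LG+G'Lf)=(q^2f'G')'/(2\mu)$ and $(1/\mu)'=(a'-2b)/q$. So the first term equals $\int q(a'/2-b)f'G'$. The second equals $\int qbf'G'+\frac12\int qb'(fG)'$. Therefore

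$$\Phi'(v)=\tfrac12\int q\,a'f'G'+\tfrac12\int q\,b'(fG)' .$$

By (8), the second integral is $O(1)$ and the first is $O(\ell^{-1/2})$. Thus $B=w\Phi(0)+O(w^2\ell^{-1/2})$ in general.

If $a'$ is Lipschitz, replacing $a'$ by $a'(x)$ in the first integral costs $O(1)$. Since $\frac12\int qf'G'=-LP_tb(x)$, we obtain

$$B=wP_t(ab'+b\tilde b)(x)-\tfrac12w^2a'(x)LP_tb(x)+O(w^2).$$

In both cases, integrating over $0\le w\le(\tau_2-\tau_1)u$ gives the claim for $F_2$. □

### A.2 Proof of Lemma 4

By (4), the path moves by $h/3$ within time $\Delta$ with negligible probability. This settles the case $x\notin I_i$. For $x\in I_i$, it allows us to delete $b_0$ and all the other bumps.

*Step 1: expansion of the likelihood.* Put

$$\kappa=k\sqrt\Delta,\qquad\eta=c_0k^{-2},\qquad\lambda=\eta\kappa,\qquad\epsilon=\eta^2\kappa^{-3}=\lambda^2\kappa^{-5}.$$

By (4), $\kappa$ grows like a power of $N$, $\kappa^2\le p$ and $\lambda\le C\kappa^{-3}$. In particular $\lambda^4+\lambda\eta^2\le C\epsilon$. We must show that $H^2\le C\epsilon^2+O(N^{-2})$.

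The rescaled process $\tilde X_t=(X_{\Delta t}-x)/\sqrt\Delta$ solves the Stratonovich equation $d\tilde X=(1+\varsigma)\circ(dW+g\,dt)$, where now

$$g=\lambda\psi(y)\big(\cos\vartheta_t\cos(\kappa y+kx)+9\sin\vartheta_t\cos3(\kappa y+kx)\big),\qquad\varsigma=\eta^2(1+8\sin^2\vartheta_t)\psi^2(y),$$

and $|\psi^{(j)}|\le C_j(\sqrt\Delta/h)^j$.

Let $\zeta(t,y)=\int_0^y\varsigma$ and $\xi_t=\int_0^{\tilde X_t}(1+\varsigma(t,y))^{-1}dy$. Then $\tilde X=\xi+\zeta(t,\xi)+O(\eta^4|\xi|)$. The process $\xi$ has unit diffusion coefficient and drift

$$(g+\zeta\partial_yg-\partial_t\zeta)(t,\xi)+O\big(\eta^4(1+\xi^2)\big).$$

At a time where the two angles agree, observing $X$ amounts to observing $\xi$, through the same map in both models.

Take as reference the law under which $\xi=W$ and the data are $\mathbf Z=(W_1,(\sqrt\Delta W_{j/p}+\varepsilon_j)_{j\le p})$. The complete likelihood ratio $\mathcal L$ is the product of Girsanov's exponential and of the Gaussian likelihood ratio for the shifts $\sqrt\Delta(\tilde X-\xi)_{j/p}$. Since $p\Delta\asymp1$, we have $\|\mathcal L-1\|_q\le C_q\lambda$ for each fixed $q$. This proves the last assertion of the lemma.

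Expanding both exponentials gives

$$\mathcal L=1+J_1+J_2+J_3+J'+J_0+O_{L^2}(\epsilon).$$

Here $J_n$ is the $n$-fold iterated Itô integral of $g(t,W_t)$, and

$$J'=\int_0^1\zeta\partial_yg\,dW,\qquad J_0=\sqrt\Delta\sum_j\zeta(j/p,W_{j/p})\varepsilon_j-\int_0^1\partial_t\zeta\,dW .$$

With $\bar{\mathcal L}_\iota=\mathbb E(\mathcal L_\iota|\mathbf Z)$, we have $H^2\le\|\bar{\mathcal L}_1-\bar{\mathcal L}_2\|_2^2+\mathbb P(\bar{\mathcal L}_1+\bar{\mathcal L}_2<1)$, and the last probability is negligible.

In the five terms $J$, replace $\psi$ by its Taylor polynomial at $0$, of a large fixed degree. By (4), the error is $O(N^{-1})$ in $L^2$. By Cauchy's formula, this polynomial equals $\int_{|\nu|=1}e^{i\nu y}\mathfrak m(d\nu)$ for a complex measure $\mathfrak m$ of bounded total variation. The same holds for any polynomial with bounded degree and coefficients.

*Step 2: conditioning on $\mathbf Z$.* Let $\Sigma$ be the covariance matrix of $\mathbf Z$. For $e=(e_0,\dots,e_p)\in\mathbb C^{p+1}$, put $F^\sharp(e)=\mathbb E[F\exp(e\cdot\mathbf Z-e\cdot\Sigma e/2)]$. The isometry of Bargmann (1961) states that

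$$\|\mathbb E(F|\mathbf Z)\|_2^2=\pi^{-p-1}\det\Sigma\int|F^\sharp(e)|^2\exp(-\bar e\cdot\Sigma e)\,de .$$

Set $M(t)=\sqrt\Delta\sum_{j\ge1}e_j\mathbb 1_{t<j/p}$, $v=e_0+M$ and $z(t)=\int_0^tv$. Then $\bar e\cdot\Sigma e=\|v\|^2+\sum_{j\ge1}|e_j|^2$, and $\det\Sigma\le\exp(p\Delta)\le C$. Therefore

$$\|\mathbb E(F|\mathbf Z)\|_2\le C\|F^\sharp\|_*,\qquad\|\Phi\|_*^2:=\int_{\mathbb C}\mathbf E\big[|\Phi|^2\exp(-\|v\|^2)\big]de_0 .$$

Under $\mathbf E$, the variables $e_1,\dots,e_p$ are independent standard complex Gaussian. The variable $M^*=\sup|M|$ has uniformly Gaussian tails.

For real $e$, $F^\sharp$ is the mean of $F$ after shifting $W$ by $z$ and $\varepsilon_j$ by $e_j$. Consider the iterated integral of the functions $\chi_j(t)e^{i\omega_jW_t}$, $j\le n$. By Itô's formula, induction on $n$ and analytic continuation, its transform is

$$\int_{t_1<\dots<t_n}\prod_{j=1}^n\chi_j(t_j)\big(v(t_j)+i\Omega(t_j+)\big)\,\exp\int_0^1\big(i\Omega v-\tfrac12\Omega^2\big),\qquad\Omega(t)=\sum_{j:\,t_j>t}\omega_j .\tag{9}$$

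In our case $n\le3$ and $\omega_j=\omega_j^0+\nu_j$, with $\omega_j^0\in\{\pm\kappa,\pm3\kappa\}$ and $|\nu_j|=1$. Define $\Omega^0$ from the $\omega_j^0$. Completing the square gives

$$\Big|\exp\int_0^1\big(i\Omega v-\tfrac12\Omega^2\big)\Big|\,e^{-\|v\|^2/2}=e^{-\|v+i\bar\Omega\|^2/2+\|\mathrm{Im}\,\Omega\|^2}\le Ce^{M^*-\|e_0+i\Omega^0\|}.\tag{10}$$

The times $t_j$ cut $[0,1]$ into $n+1$ intervals. Let $\Omega_*$ be the value of $\Omega^0$ on a longest one. Let $n'$ be the number of intervals on which $\Omega^0\ne\Omega_*$, and $u$ their total length. Then $\|e_0+i\Omega^0\|\ge c(|e_0+i\Omega_*|+\kappa\sqrt u)$. The product in (9) is at most $C\kappa^{n'}(1+|e_0+i\Omega_*|+M^*)^n$ in modulus. So the integrand of (9) has norm $\|\cdot\|_*$ at most

$$C\kappa^{n'}e^{-c\kappa\sqrt u},\tag{11}$$

and (9) itself has norm $O(\kappa^{-n'})$.

The parity of $\Omega^0/\kappa$ alternates between intervals. So $n'\ge2$ when $n=3$, and $n'=1$ when $n=1$. It follows that

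$$\|J_3^\sharp\|_*\le C\lambda^3\kappa^{-2}\le C\epsilon,\qquad\|J'^\sharp\|_*\le C(\eta^2\lambda\kappa)\kappa^{-1}\le C\epsilon .$$

For $J_1$ and $J_2$, the difference between the two models only involves times with some $t_j\in[1/8,7/8]$. If $n=1$, or if $n=2$ and $\omega_1^0+\omega_2^0\ne0$, this forces $u\ge1/8$. These contributions are negligible by (11).

Let $\varrho$ be a smooth function, equal to $1$ on $[1/16,7/8]$ and supported in $[1/32,15/16]$. In the remaining terms of $J_2$ we may insert the factor $\varrho(t_1)$, since the discarded part of the difference has $u\ge1/16$.

*Step 3: the resonant terms.* We are left with $\frac{\lambda^2}4\iint\sum\mathcal T\,\mathfrak m(d\nu_1)\mathfrak m(d\nu_2)$. The sum runs over $(\chi,\kappa')\in\{(\cos\vartheta,\kappa),(9\sin\vartheta,3\kappa)\}$ and $\omega=\nu_2\pm\kappa'$, and

$$\mathcal T=\int_0^1F(v+i\omega)Q,\qquad Q(s)=\int_s^1\chi(t)v(t)e^{i\omega(z(t)-z(s))-\omega^2(t-s)/2}dt .$$

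Here $F=\varrho\chi G$, $G(s)=e^{i\nu z(s)-\nu^2s/2}$ and $\nu=\nu_1+\nu_2$.

Since $\Omega^0=0$ on $[0,1/32]$, (10) shows that the set $\{\sup|v|>\kappa/8\}$ contributes negligibly. We work on its complement. Put $\theta=1/\omega$. Write $O(\theta^j)$ for a term whose $L^q(\mathbf E)$ norms are at most $C_q|\theta|^je^{C|e_0|}$. The norm $\|\cdot\|_*$ of such a term is at most $C|\theta|^j$.

The exponential in $Q$ has modulus at most $e^{-|\omega|^2(t-s)/4}$. Moreover $\|v(t)-v(s)\|_q\le C_q\sqrt{t-s+1/p}$, and $1/p\le C|\theta|^2$. Hence, for $s\le15/16$,

$$Q(s)=2\theta^2\chi(s)v(s)+O(\theta^3).\tag{12}$$

This estimate only requires $\sup_{[s,1]}|v|\le\kappa/8$. That condition and both sides of (12) depend only on the $e_j$ with $j/p>s$.

Let $\Phi=fGv^j$, with $f$ smooth, deterministic and supported in $[1/32,15/16]$. Positive powers of a standard complex Gaussian variable have mean zero, so $v^j$ is a martingale in reversed time. Apply Burkholder's inequality to the integrals against $d(v^j)$, and insert the absolutely continuous factor $fG$ by summation by parts. With (12), this gives

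$$\int\chi v\,d\Phi=O(1),\qquad\int Q\,d\Phi=2\theta^2\int\chi v\,d\Phi+O(\theta^3).\tag{13}$$

Differentiating $Q$ gives $Q=2\theta^2\chi v+2i\theta vQ+2\theta^2Q'$. With $\mathcal I[\Phi]=\int\Phi Q$, we obtain the exact identity

$$\mathcal I[\Phi]=2\theta^2\int\chi v\Phi+2i\theta\,\mathcal I[\Phi v]-2\theta^2\int Q\,d\Phi.\tag{14}$$

Applying it to $F$ yields

$$\mathcal T=2i\theta\int\chi vF-\mathcal I[Fv]-2i\theta\,\mathcal I[F'].$$

Iterate (14) in the last two terms, using (13) and $\mathcal I[\Phi]=O(\theta^2)$. This gives

$$\mathcal T=\sum_{j=1}^4\theta^jA_j+O(\theta^5),\qquad A_1=2i\int\varrho\chi^2Gv,\qquad A_2=-2\int\varrho\chi^2Gv^2 .$$

The $A_j$ are linear combinations of $\int\chi v^lF$, $\int\chi v^lF'$ and $\int\chi v\,d(Fv)$. They are $O(1)$ and do not depend on $\omega$. They involve $\chi$ only through $\chi^2$ and $\chi\chi'$, so they are linear functionals of $\chi^2$.

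Summing over $\omega=\nu_2\pm\kappa'$ removes the odd powers of $\kappa'$:

$$\sum_\pm\mathcal T=\kappa'^{-2}(2A_2-2\nu_2A_1)+\kappa'^{-4}A_*(\chi^2)+O(\kappa^{-5}),$$

where $A_*$ is linear and does not depend on $\kappa'$. Since $\cos^2\vartheta+3^{-4}(9\sin\vartheta)^2=1$, the terms in $\kappa^{-4}$ add up to the same quantity in both models.

Write $\widehat f(t)$ for the transform of $f(t,W_t)$. The terms in $\kappa^{-2}$ contribute

$$-\int_0^1\varrho\,\big(\widehat\varsigma\,v^2+\tfrac12\widehat{\partial_y\varsigma}\,v\big),\tag{15}$$

and the remainder contributes at most $C\lambda^2\kappa^{-5}=C\epsilon$ in norm.

*Step 4: cancellation.* We have $\widehat\zeta(0)=0$ and $\widehat\zeta'=\widehat{\partial_t\zeta}+\frac12\widehat{\partial_y\varsigma}+v\widehat\varsigma$. Summation by parts gives

$$J_0^\sharp=\int_0^1(v-e_0)\widehat\zeta'-\int_0^1v\,\widehat{\partial_t\zeta}=\int_0^1\big(\widehat\varsigma\,v^2+\tfrac12\widehat{\partial_y\varsigma}\,v\big)-e_0\widehat\zeta(1).$$

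The sum of $J_0^\sharp$ and (15) involves the angle only at times where $\varrho\ne1$, so it is the same in both models. Therefore $\|\bar{\mathcal L}_1-\bar{\mathcal L}_2\|_2\le C\epsilon+O(N^{-1})$. Since $\epsilon^2=c_0^4k^{-14}\Delta^{-3}$, the lemma follows. □
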